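# A Short Proof of the Optimal Single-Epoch Transmission Policy for Energy Harvesting Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract*—A node powered by harvested energy must decide how fast to drain its battery without knowing when the next recharge will come. Bazzi, Masini, Zanella and Pasolini found the power profile that maximizes the expected information sent over a Gaussian channel before that recharge, when the waiting time has a known density. They solve a step-wise problem through the Karush-Kuhn-Tucker conditions and then pass formally to the limit. We give a direct proof, which uses neither discretization nor Lagrange multipliers. It rests on one observation: the optimal normalized power equals the current odds that the recharge comes before the battery runs out. The proof covers every density and all measurable profiles. We also give a short, separate proof of the step-wise formula and restore a term missing from its coefficients.

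## I. INTRODUCTION

Energy harvesting lets a wireless node outlive its initial charge, at the price of an irregular supply. A node that spends quickly transmits inefficiently, since the rate is concave in the power. A node that spends slowly may have sent little by the time new energy arrives.

Offline policies, which know all arrivals in advance, and online policies based on dynamic programming are studied in [2]. For slotted time and Bernoulli recharges that fill the battery, the optimal online policy is given explicitly in [3]. More general rewards are treated in [4].

The problem considered here was posed in [1]. The node knows its stored energy and the distribution of the time to the next arrival, and maximizes the expected information sent until then. The main result, [1, Th. 2], gives the optimal profile in closed form up to a cutoff time. It is derived by solving the problem for step-wise profiles [1, Th. 1] with the Karush-Kuhn-Tucker (KKT) conditions and then making the steps infinitesimal. The passage to the limit is not justified there.

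Spending a budget over a random horizon is also a classical problem in economics [5], where the analogue of the cutoff is the wealth depletion time [6]. The standard elementary tool for such allocations is Lagrangian sufficiency [7], which for logarithmic rates leads to water-filling [8, Ch. 9].

This paper gives a shorter proof of the main result of [1]. We observe that, for the optimal profile $p^*$, the quantity $1/(1+p^*(t))$ is the probability that the battery runs out before the recharge, given no recharge up to time $t$. Because of this identity, the tangent bound for the logarithm turns directly into the energy constraint. The optimal profile is due to [1], and verification by a tangent bound is classical, for instance for log-optimal portfolios [8, Ch. 16]. Our contribution is the use of the identity, which we have not seen applied to this problem. Theorems are numbered as in [1], but the proof of Theorem 2 is independent of Theorem 1 and can be read first.

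In what follows, $\mathbb P\{\cdot\}$ and $\mathbb E\{\cdot\}$ denote probability and expectation, and $\mathbf 1_A$ is the indicator of the event $A$.

## II. SYSTEM MODEL

An *epoch* is the interval between two consecutive energy arrivals. We fix one epoch and measure time from its start. Its duration $\ell>0$ has a probability density $f$ and distribution function $F$. The function

$$
S(t)\triangleq\mathbb P\{\ell>t\}=1-F(t)
$$

is therefore continuous and non-increasing, with $S(0)=1$ and $S(t)\to0$ as $t\to\infty$. Nothing is assumed about the support or the moments of $\ell$.

Energy and power are normalized by the noise power. The initial energy is $e>0$, the case $e=0$ being trivial. A *policy* is a measurable function $p:[0,\infty)\to[0,\infty)$. Over an additive white Gaussian noise channel it gives the rate $\frac12\log_2(1+p(t))$. Up to a constant factor, the problem [1, eq. (7)] is

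$$
\begin{aligned}
\text{maximize}\quad & R(p)\triangleq\mathbb E\left\{\int_0^\ell\ln(1+p(t))\,dt\right\}\\
\text{subject to}\quad & \int_0^\ell p(t)\,dt\le e\quad\text{almost surely.}
\end{aligned}
\tag{1}
$$

Every feasible policy has $0\le R(p)\le e$, since $\ln(1+x)\le x$.

## III. TRANSMIT POWER OPTIMIZATION

Both proofs use the inequality $\ln u\le u-1$, in the form

$$
\ln(1+x)-\ln(1+y)\le\frac{x-y}{1+y},\qquad x,y\ge0,
\tag{2}
$$

where equality holds only for $x=y$.

### A. Step-wise function optimization

Fix $0=T_0<T_1<\dots<T_K$ and let $\delta_k\triangleq T_k-T_{k-1}$. Consider policies equal to $p_k$ on $[T_{k-1},T_k)$ and to zero from $T_K$ on. Exchanging expectation and integral gives $R(p)=\sum_k c_k\ln(1+p_k)$, with

$$
c_k=\int_{T_{k-1}}^{T_k}S(t)\,dt.
\tag{3}
$$

The step-wise problem [1, eq. (14)] is

$$
\text{maximize}\quad\sum_{k=1}^K c_k\ln(1+p_k)\qquad\text{subject to}\quad p_k\ge0,\quad\sum_{k=1}^K\delta_kp_k\le e.
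\tag{4}
$$

The ratios $\alpha_k\triangleq c_k/\delta_k$ are the averages of $S$ over successive intervals, so

$$
\alpha_1\ge\dots\ge\alpha_K\ge0,\qquad\alpha_1>0.
\tag{5}
$$

**Theorem 1:** Let $c_k=\alpha_k\delta_k$ be any coefficients satisfying (5). Put $C_i\triangleq c_1+\dots+c_i$, and let $m$ be the largest $i\le K$ with $\alpha_i(e+T_i)\ge C_i$. The unique solution of (4) is

$$
p_k^*=\begin{cases}\dfrac{\alpha_k(e+T_m)}{C_m}-1, & k\le m,\\[2mm] 0, & k>m.\end{cases}
\tag{6}
$$

**Proof:** The index $m$ exists because $i=1$ qualifies. Let $\lambda\triangleq C_m/(e+T_m)>0$, so that $\alpha_m\ge\lambda$. If $m<K$, subtracting $c_{m+1}$ from both sides of $\alpha_{m+1}(e+T_{m+1})<C_{m+1}$ gives $\alpha_{m+1}<\lambda$. Hence $\alpha_k\ge\lambda$ exactly when $k\le m$. In particular $p_k^*\ge0$, and summing (6) gives $\sum_k\delta_kp_k^*=e$.

For any feasible $p$, (2) yields

$$
\sum_{k}c_k\ln\frac{1+p_k}{1+p_k^*}
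\le\lambda\sum_{k\le m}\delta_k(p_k-p_k^*)+\sum_{k>m}\alpha_k\delta_kp_k
\le\lambda\Big(\sum_k\delta_kp_k-e\Big)\le0.
$$

Equality in the first step forces $p_k=p_k^*$ for $k\le m$. Equality in the second forces $p_k=0$ for $k>m$. $\square$

### B. Continuous function optimization

We now prove the main theorem.

**Theorem 2:** Let $\ell$ have any density and let $e>0$. The equation

$$
e\,S(\hat t)=\int_0^{\hat t}\big[S(t)-S(\hat t)\big]\,dt
\tag{7}
$$

has a solution $\hat t>0$. For any such solution, the policy

$$
p^*(t)=\begin{cases}\dfrac{(e+\hat t)\,S(t)}{\int_0^{\hat t}S(\xi)\,d\xi}-1, & 0\le t\le\hat t,\\[3mm] 0, & t>\hat t\end{cases}
\tag{8}
$$

solves (1). Every solution of (1) equals $p^*$ at almost every $t$ with $S(t)>0$.

**Proof:** Both sides of (7) are continuous in $\hat t$. The left side starts at $e$ and tends to $0$. The right side starts at $0$, is non-decreasing, and is positive as soon as $S(\hat t)<1$. So a solution exists, and every solution has $\hat t>0$ and $S(\hat t)>0$.

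By (7), we have $p^*(t)=S(t)/S(\hat t)-1\ge0$ on $[0,\hat t]$, and $\int_0^{\hat t}p^*(t)\,dt=e$. Thus $p^*$ is feasible, and it spends exactly $e$ on the event $A\triangleq\{\ell>\hat t\}$. Moreover,

$$
\frac{\mathbb P\{\ell>t\}}{1+p^*(t)}=\mathbb P\{A,\ \ell>t\}\qquad\text{for all }t\ge0,
\tag{9}
$$

since both sides equal $S(\max\{t,\hat t\})$. For any feasible $p$, (2) and (9) give

$$
\begin{aligned}
R(p)-R(p^*)&\le\mathbb E\left\{\int_0^\ell\frac{p(t)-p^*(t)}{1+p^*(t)}\,dt\right\}\\
&=\int_0^\infty\mathbb P\{A,\ \ell>t\}\,\big[p(t)-p^*(t)\big]\,dt\\
&=\mathbb E\left\{\mathbf 1_A\left(\int_0^\ell p(t)\,dt-e\right)\right\}\le0.
\end{aligned}
\tag{10}
$$

Both equalities use Fubini's theorem, which applies because $\int_0^\ell|p-p^*|\,dt\le2e$ almost surely. The first inequality is strict unless $p=p^*$ almost everywhere on $\{t:S(t)>0\}$. $\square$

### C. Remarks and discussion

The two monotonicity properties stated in [1] follow at once.

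**Corollary 1:** The policies (6) and (8) are non-increasing in time.

**Proof:** Both are non-negative and vanish after their cutoff, and $\alpha_k$ and $S(t)$ are non-increasing. $\square$

**Corollary 2:** During an epoch, the power used by (6) or (8) is a non-decreasing function of the residual energy.

**Proof:** The residual energy is $\rho(t)=\int_t^\infty p^*(\xi)\,d\xi$. If $\rho(s)>\rho(t)$, then $s<t$, so $p^*(s)\ge p^*(t)$. If $\rho(s)=\rho(t)$ with $s<t$, then $p^*(s)=p^*(t)=0$, because $p^*$ is right-continuous and non-increasing. $\square$

*Remark 1 (power as odds):* Wherever $S(t)>0$, identity (9) reads

$$
p^*(t)=\frac{\mathbb P\{\ell\le\hat t\mid\ell>t\}}{\mathbb P\{\ell>\hat t\mid\ell>t\}}.
$$

These are the odds, as seen at time $t$, that the recharge comes before the battery runs out.

*Remark 2 (comparison with other proofs):* Relative to [1], the proof of Theorem 2 removes the step-wise problem, the KKT system, the ordering of the coefficients and the limit.

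A direct water-filling proof along the lines of [7] is also possible. It replaces the random constraint by a deterministic budget, maximizes $S(t)\ln(1+x)-\lambda x$ over $x\ge0$ for each $t$, shows that some $\lambda$ exhausts the budget, and converts $\lambda$ into a cutoff time. That argument arrives at the same multiplier that is implicit in (10), namely $\lambda=\mathbb P\{A\}$. Of its four steps, only the existence of a root remains in our proof. Identity (9) treats transmitting and silent times together, and the constraint is used exactly as it appears in (1).

*Remark 3 (relation to the statement in [1]):* In terms of $F$, equation (7) is

$$
e\,[1-F(\hat t)]-\hat t\,F(\hat t)+\int_0^{\hat t}F(\xi)\,d\xi=0.
$$

Displays (24), (25) and (29) are typographically corrupted in the copy of [1] available to us. We have stated the formulas that its derivation produces: (7) is the first equality of [1, eq. (30)], and (8) is the continuous form of [1, eq. (11)]. Since $\int_0^\infty p^*(t)\,dt=e$, the policy is also optimal if the constraint is read as $\int_0^\infty p(t)\,dt\le e$.

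*Remark 4 (the step-wise coefficients):* The coefficients printed in [1, eq. (9)] are

$$
\tilde c_k=\delta_k\,[F(T_K)-F(T_k)]+\int_{T_{k-1}}^{T_k}f(\xi)(\xi-T_{k-1})\,d\xi.
$$

Integration by parts gives $\tilde c_k=c_k-\delta_kS(T_K)$, with $c_k$ as in (3). They therefore omit the information sent in epochs longer than $T_K$. They still satisfy (5) whenever $F(T_K)>0$, and otherwise they all vanish. So Theorem 1 also proves the formula of [1] for problem (4) with the printed coefficients, whenever that formula is defined. To maximize $R$, however, one must in general use (3), as Section IV-A shows. Theorem 2 is not affected.

## IV. NUMERICAL EXAMPLES

### A. Uniformly distributed energy arrival intervals

Let $\ell$ be uniform on $[0,4]$ and let $e=1$. Equation (7) becomes $1-\hat t/4=\hat t^{\,2}/8$, so $\hat t=2$. The optimal policy is $p^*(t)=1-t/2$ on $[0,2]$, with $R(p^*)=2\ln2-3/4\approx0.636$.

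Now take two steps, with $T_1=1$ and $T_2=2$. The coefficients (3) are $(7/8,\,5/8)$, and (6) gives the powers $(3/4,\,1/4)$, with $R\approx0.629$. The coefficients $\tilde c_k$ are $(3/8,\,1/8)$ and give the powers $(1,\,0)$, with the smaller value $R\approx0.607$.

### B. Case study: exponentially distributed energy arrival intervals

Let $S(t)=\exp(-t/\eta)$ and $x=\hat t/\eta$. Equation (7) becomes $e=\eta\,[\exp(x)-x-1]$, which is the cutoff equation reported in [1, Sec. IV]. The optimal policy and its value are

$$
p^*(t)=\exp\!\left(\frac{\hat t-t}{\eta}\right)-1\quad(0\le t\le\hat t),\qquad R(p^*)=\eta\,[x-1+\exp(-x)].
$$

## V. CONCLUSIONS

We proved that the profile of [1] maximizes the expected information sent in one epoch, among all feasible measurable policies and for every density of the epoch duration. The proof uses only the intermediate value theorem, Fubini's theorem and $\ln u\le u-1$. It also gives uniqueness, up to null sets, at the times the epoch can reach. The step-wise formula has an independent proof from the same inequality, and it maximizes the expected information in problem (4) once the missing term is restored.

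## REFERENCES

[1] A. Bazzi, B. M. Masini, A. Zanella, and G. Pasolini, "Optimal transmission policies for energy harvesting nodes with partial information of energy arrivals," conference paper, 2013. Record: iris.cnr.it/handle/20.500.14243/262209.

[2] O. Ozel, K. Tutuncuoglu, J. Yang, S. Ulukus, and A. Yener, "Transmission with energy harvesting nodes in fading wireless channels: Optimal policies," arXiv:1106.1595, 2011.

[3] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," arXiv:1511.00353, 2015.

[4] S. Yang and J. Chen, "A maximin optimal online power control policy for energy harvesting communications," arXiv:1912.02028, 2019.

[5] M. E. Yaari, "Uncertain lifetime, life insurance, and the theory of the consumer," *Rev. Econ. Stud.*, vol. 32, no. 2, pp. 137–150, 1965.

[6] S. F. Leung, "The existence, uniqueness, and optimality of the terminal wealth depletion time in life-cycle models of saving under uncertain lifetime and borrowing constraint," *J. Econ. Theory*, vol. 134, pp. 470–493, 2007.

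[7] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Oper. Res.*, vol. 11, no. 3, pp. 399–417, 1963.

[8] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
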